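# The Least Favourable Cramér–Rao Bound Characterizes Linear Regression with Randomized Open-Loop Inputs under Unknown but Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of $d$ parameters of a linear regression with a random test signal. The noise is an arbitrary vector from a known convex body, and it does not depend on the signal. The loss is any moment of order $q<1$ of the error. For every law of the signal, the minimax risk is shown to equal the Cramér–Rao bound of the least favourable noise density, up to a factor $C_qd^{3/2}$. This factor does not depend on the number of observations, the noise set or the signal. A necessary and sufficient excitation condition follows. For sign-symmetric signals and noise sets the bound is found in closed form. For repeated experiments with a bounded, symmetric, nondegenerate signal, an algorithm attains the exact asymptotic minimax constant.

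*Keywords:* randomized test perturbation, unknown but bounded noise, minimax estimation, Fisher information, excitation condition.

## 1. INTRODUCTION

In many control and decision problems the measurement errors have no credible statistical model, and only bounds on them are known. The experimenter can then bring probability into the problem by choosing the inputs at random.

This idea has a long history in stochastic approximation. Procedures with random test perturbations were proposed by Granichin [1989], Polyak and Tsybakov [1990] and Spall [1992]. Linear regression with random inputs and almost arbitrary noise was treated by Goldenshluger and Polyak [1993] and Granichin [2004]. Recent bounds for gradient-free optimization also admit biased noise that is independent of the perturbation (Akhavan et al. [2020], Loginov et al. [2026]). These works give sufficient conditions, and they rely on a long sequence of freshly randomized inputs.

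Granichin, Granichina and Trapitsin [2015] proposed to use such methods for educational processes. There the noise is a teacher's subjectivity, and an experiment can hardly be repeated under the same conditions. In such applications the experimenter has little freedom in choosing the signal, and the knowledge about the noise may take many forms. This leads to a basic question. *Which randomizations overcome arbitrary bounded noise, and what accuracy does a given randomization provide?*

Two neighbouring questions have classical answers. For deterministic inputs the error is the radius of the set of compatible parameters (Milanese and Vicino [1991]). For independent identically distributed noise with a law from a convex class, the asymptotic error is governed by the density of least Fisher information (Huber [1964], Polyak and Tsypkin [1980]). The second theory rests on the central limit theorem. It says nothing about a single noise vector with arbitrary internal dependence.

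The closest recent results concern particular signals or particular norms. Gan [2026] uses randomly timed switches in bandit problems. Bairaktari et al. [2026] find how large a noise must be, in the maximum norm, to hide step signals. Nikolov and Tang [2024] show that Gaussian noise is nearly the best unbiased way to hide a set of signals when its size is measured in $\ell_p$. In discrepancy theory, densities on a convex body with small Fisher information or small directional variation were used by Smirnov and Vershynin and by Guo et al. [2026]; the latter paper describes both. A shift with small Fisher information is always hard to detect. Our question requires a converse for all convex sets and all signals, and we are not aware of an earlier one.

We prove such a converse. It shows that the least favourable Cramér–Rao bound gives the minimax risk up to a factor polynomial in $d$, without asymptotics and without any independence between observations. The restrictions are the following: the model is linear in the parameters, the signal is generated without feedback, the noise does not react to it, and the loss is a moment of order $q<1$. For $q>1$ the result is false.

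Section 2 states the problem. Section 3 contains the main result and its proof. Section 4 gives an explicit formula and applies it to an educational process. Section 5 presents an asymptotically exact algorithm, and Section 6 concludes.

## 2. ESTIMATION PROBLEM AND RANDOM TEST SIGNALS

Consider the observations

$$y_t=\langle\varphi_t,\theta\rangle+v_t,\quad t=1,\dots,N,\qquad\text{that is,}\qquad y=\Phi\theta+v, \tag{1}$$

where $\theta\in\mathbb R^d$ is unknown. For example, $y_t$ may be the noisy value at a random test point of a possibly time-varying function that is linear in $\theta$.

We write $|\cdot|$ for the Euclidean and operator norms, and $\Phi^+=(\Phi^\top\Phi)^{-1}\Phi^\top$. The symbol $C_q$ denotes constants that depend only on $q$, and $\asymp$ means equality up to such constants.

Fix a seminorm $\|\cdot\|$ on $\mathbb R^d$, an exponent $q\in(0,1)$ and a level $\kappa\in(0,\infty]$. The loss is

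$$\ell(e)=\min(\|e\|,\kappa)^q .$$

It is even and subadditive. The use of a seminorm allows for nuisance parameters. We assume the following.

**A1:** $v\in V$, where $V\subset\mathbb R^N$ is a known compact convex set with nonempty interior.

**A2:** The matrix $\Phi$ is drawn from a known law $P$, is observed, and has rank $d$ almost surely. The noise is nonrandom or independent of $\Phi$.

**A3:** If $\kappa=\infty$, then $E|\Phi^+|^q<\infty$.

The minimax risk, over all possibly randomized estimates $\widehat\theta(y,\Phi)$, is

$$R(P)=\inf_{\widehat\theta}\ \sup_{\theta\in\mathbb R^d,\ v\in V}E\,\ell(\widehat\theta-\theta).$$

We call $R(P)^{1/q}$ the minimax error. Subtracting a known vector from $y$, we may assume that $0$ is an interior point of $V$.

The Fisher information of a random vector $X$, or of its law, in a direction $u$ is

$$I_X(u)=\sup_{g\in C^1_c}E\,[\,2\partial_ug(X)-g(X)^2\,].$$

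It equals $\int(\partial_u\rho)^2/\rho$ when $X$ has a weakly differentiable density $\rho$. Three properties follow directly from the definition.

**F1:** $I_X(u)\le E\,I_{X|\mathcal G}(u)$ for any $\sigma$-algebra $\mathcal G$. Translations do not change $I_X$. Hence adding an independent vector does not increase it.

**F2:** $I_{sX}(u)=s^{-2}I_X(u)$, and $I_{\Phi X}(\Phi e)\le I_X(e)$ for a fixed injective $\Phi$.

**F3:** $I_X(u)$ is lower semicontinuous under weak convergence.

We also use a theorem of Bobkov et al. [2014]. If three independent real random variables have densities with total variations $b_1,b_2,b_3$, then their sum has Fisher information at most $(b_1b_2+b_1b_3+b_2b_3)/2$. For smooth positive densities on $\mathbb R^d$ and a unit vector $e$, this implies

$$I_{p_1*p_2*p_3}(e)\le\frac12\sum_{i<j}\|\partial_ep_i\|_{L^1}\|\partial_ep_j\|_{L^1}. \tag{2}$$

To see this, condition on the projections of the three vectors onto $e^\perp$ and apply **F1**. The total variations of the three conditional densities are independent, and their means are $\|\partial_ep_i\|_{L^1}$.

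Let $\mathcal D(V)$ be the set of probability densities $\rho$ on $\mathbb R^N$ that vanish outside $V$ and have a Lipschitz square root. This set is convex and contains all smooth densities supported in $V$. The Fisher matrix

$$J_\rho=4\int\nabla\sqrt\rho\,(\nabla\sqrt\rho)^\top$$

is positive definite, and $I_\rho(u)=u^\top J_\rho u$.

If $u^\top J_\rho u\le1$, then $\|\sqrt\rho-\sqrt\rho(\cdot-u)\|_{L^2}\le1/2$. By the Cauchy–Schwarz inequality,

$$\int\min\{\rho(x),\rho(x-u)\}\,dx\ge\frac12 . \tag{3}$$

Take for $u$ the $t$-th column of $J_\rho^{-1}$ divided by $(J_\rho^{-1})_{tt}^{1/2}$. Integrating $|x_t|+|x_t-u_t|\ge u_t$ against the minimum in (3), we get

$$(J_\rho^{-1})_{tt}^{1/2}\le4\int|x_t|\,\rho(x)\,dx . \tag{4}$$

## 3. MAIN RESULT

**Definition.** The *Cramér–Rao bound* of a density $\rho$ and a signal $\Phi$ is

$$B(\rho,\Phi)=\max\{\ell(e):\ e^\top\Phi^\top J_\rho\Phi e\le1\}.$$

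For $\|e\|=|\langle a,e\rangle|$ and $\kappa=\infty$, this is the usual variance bound $a^\top(\Phi^\top J_\rho\Phi)^{-1}a$ raised to the power $q/2$.

**Theorem 1.** **If** $0<q<1$ and assumptions **A1–A3** hold, **then**

$$\frac14\sup_{\rho\in\mathcal D(V)}E\,B(\rho,\Phi)\ \le\ R(P)\ \le\ C_q\,d^{3/2}\sup_{\rho\in\mathcal D(V)}E\,B(\rho,\Phi). \tag{5}$$

If the experimenter may choose any law $P$ on a compact set $\mathcal U$ of matrices of rank $d$, then

$$\frac14\sup_{\rho\in\mathcal D(V)}\min_{\Phi\in\mathcal U}B(\rho,\Phi)\ \le\ \inf_PR(P)\ \le\ C_q\,d^{3/2}\sup_{\rho\in\mathcal D(V)}\min_{\Phi\in\mathcal U}B(\rho,\Phi). \tag{6}$$

The difficulty lies in the upper bounds. For a single density the Cramér–Rao bound can be far from attainable: a rapidly oscillating factor makes $J_\rho$ huge without making estimation much easier. We therefore replace a given noise by a random convex combination of infinitely many independent copies of it. The combination stays in the noise set. We show that it turns every uncertainty left by the original noise into a lack of Fisher information.

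The weights come from the series representation of stable laws (LePage et al. [1981]). We need such a series to be smooth when only its signs are random.

**Lemma 1.** Let $\nu$ be a probability measure on the unit sphere of $\mathbb R^d$ with $\int\omega\omega^\top d\nu=\mathrm{Id}/d$. Let $\Pi=\{h_k\}$ be a Poisson process of points $h=s\omega$, $s>0$, with intensity $qs^{-1-q}ds\,\nu(d\omega)$. Let $\mu_\Pi$ be the conditional law of $\sum_k\varepsilon_kh_k$ given $\Pi$, where $\varepsilon_k$ are independent fair signs. Then

$$E\,I_{\mu_\Pi}(e)\le C_q\,d^{3/q}|e|^2\qquad\text{for all }e\in\mathbb R^d.$$

*Proof.* Since $q<1$, we have $\sum|h_k|<\infty$ almost surely. The union of $j$ independent copies of $\Pi$ has the law of $j^{1/q}\Pi$.

Let $p_{\Pi,\eta}$ be the density of $\mu_\Pi*\mathcal N(0,\eta^2\mathrm{Id})$, and put

$$F(\eta)=\sup_{|e|=1}E\|\partial_ep_{\Pi,\eta}\|_{L^1}\le1/\eta .$$

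We first bound $F$ uniformly in $\eta$. Take independent copies $\Pi_0,\dots,\Pi_3$ and set

$$g=p_{\Pi_1,\eta}*p_{\Pi_2,\eta}*p_{\Pi_3,\eta},\qquad p=\mu_{\Pi_0}*g,\qquad A=4^{1/q}.$$

By scaling,

$$\sup_{|e|=1}E\|\partial_ep\|_{L^1}=A^{-1}F(\sqrt3\,\eta/A). \tag{7}$$

Placing at most one derivative on each factor of $g$, we have for every fixed $h$

$$E\|\partial_hg\|_{L^1}\le|h|F(\eta),\qquad E\|\partial_h^3g\|_{L^1}\le|h|^3F(\eta)^3. \tag{8}$$

Fix a unit vector $e$ and a number $r>0$. We represent $e$ approximately through the small points $h_k$ of $\Pi_0$. Put

$$\sigma^2=\frac{q\,r^{2-q}}{(2-q)d},\qquad c_k=\frac{\langle e,h_k\rangle}{\sigma^2}\mathbf 1\{|h_k|\le r\},\qquad e'=e-\sum_kc_kh_k .$$

The formulas for the mean and variance of a Poisson sum give $Ee'=0$ and

$$E\sum c_k^2=\frac1{\sigma^2},\qquad E|e'|^2=E\sum c_k^2|h_k|^2\le\frac{r^2}{\sigma^2},\qquad E\sum|c_k||h_k|^3\le\sqrt d\,r^2 . \tag{9}$$

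The last bound uses $\int|\langle e,\omega\rangle|\,d\nu\le d^{-1/2}$.

Next we integrate by parts in the signs, as in Stein's method. For a fair sign $\varepsilon$ and a smooth function $f$,

$$Ef'(\varepsilon)=E\,\varepsilon f(\varepsilon)+\frac14\int_{-1}^1(1-s^2)f'''(s)\,ds .$$

Write $\xi=\sum\varepsilon_kh_k$, so that $p=E_\varepsilon\, g(\cdot-\xi)$. Apply the identity to $f(s)=g(x-\sum_{j\ne k}\varepsilon_jh_j-sh_k)$ and integrate over $x$. This gives

$$\big\|\partial_{h_k}p+E_\varepsilon[\varepsilon_k\,g(\cdot-\xi)]\big\|_{L^1}\le\frac13\|\partial^3_{h_k}g\|_{L^1}.$$

Since $\partial_ep=\sum c_k\partial_{h_k}p+\partial_{e'}p$ and $\sum|c_k|<\infty$, it follows that

$$\|\partial_ep\|_{L^1}\le E_\varepsilon\Big|\sum c_k\varepsilon_k\Big|+\|\partial_{e'}g\|_{L^1}+\frac13\sum|c_k|\,\|\partial^3_{h_k}g\|_{L^1}.$$

The quantities $c_k,h_k,e'$ are independent of $g$. Take expectations and use (7)–(9). With $\delta=r/\sigma$ and $x(\eta)=rF(\eta)$ we obtain

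$$x(\sqrt3\,\eta/A)\le A\Big(\delta+\delta\,x(\eta)+\tfrac13\sqrt d\,x(\eta)^3\Big). \tag{10}$$

We have $\delta^2=(2-q)\,d\,r^q/q$. Choose $r$ so that $\delta=d^{-1/4}/(6A^2)$. Then $1/r=C_qd^{3/(2q)}$.

Suppose that $x(\eta)\le3A\delta=d^{-1/4}/(2A)$. Then each of the three terms in the bracket in (10) is at most $\delta$, so the same bound holds at $\sqrt3\,\eta/A<\eta/2$. The bound holds for all large $\eta$, because $F(\eta)\le1/\eta$. Hence it holds for all $\eta>0$. In particular, $F(\eta)\le1/r$.

Now (2) gives $E\,I_g(e)\le3/(2r^2)$ for every $\eta$. Let $\eta\to0$. By **F3** and Fatou's lemma, the same bound holds for $\mu_{\Pi_1\cup\Pi_2\cup\Pi_3}$. Rescaling by $3^{1/q}$ finishes the proof. ∎

The next lemma is a reverse Cramér–Rao inequality. Let $X$ be a random vector in $\mathbb R^N$, and let $\Phi$ be a fixed matrix of rank $d$. Let $X'$ be a conditionally independent copy of $X$ given $(\mathrm{Id}-\Phi\Phi^+)X$, and put

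$$H_\Phi=\tfrac12\Phi^+(X-X').$$

This vector describes the uncertainty about $\theta$ that the noise $X$ leaves under the signal $\Phi$.

**Lemma 2.** Let $X$ have a density supported in $2V$. There is one density $\rho\in\mathcal D(V)$ such that, for all $\Phi$ of rank $d$,

$$E\,\big(H_\Phi^\top\Phi^\top J_\rho\Phi H_\Phi\big)^{q/2}\le C_q\,d^{3/2}. \tag{11}$$

*Proof.* Let $\{\tau_k\}$ be a Poisson process on $(0,\infty)$ with intensity $q\tau^{-1-q}d\tau$. Choose $m_q$ so that the event $\mathcal A=\{\sum\tau_k\le m_q\}$ has probability at least $1/2$. Let $X_k$ be independent copies of $X$, and let $Y$ have the conditional law of $m_q^{-1}\sum\tau_kX_k$ given $\mathcal A$. Since $V$ is closed, convex and contains $0$, we have $Y\in2V$.

Let $z$ be an independent vector with a smooth density supported in $V$. Define $\rho$ as the density of $(Y+z)/3$. Then $\rho\in\mathcal D(V)$, and $u^\top J_\rho u\le9I_Y(u)$ by **F1** and **F2**.

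Fix $\Phi$ and write $H=H_\Phi$. This vector is bounded and has a density. For an invertible matrix $M$, the change $(\Phi,H)\to(\Phi M^{-1},MH)$ preserves the left side of (11). We use it to normalize $H$, following Lewis [1978].

The set $\{M:E|MH|^q\le1\}$ is compact, so $|\det M|$ attains its maximum there. After the change we may assume that the maximizer is $\mathrm{Id}$. Then $\mathrm{Id}$ minimizes $E|MH|^q/|\det M|^{q/d}$. Differentiating at $\mathrm{Id}$, we find

$$E|H|^q=1,\qquad E\,|H|^{q-2}HH^\top=\mathrm{Id}/d .$$

Put $W=(X+X')/2$. Then $X=W+\Phi H$ and $X'=W-\Phi H$. So we may realize the copies as $X_k=W_k+\varepsilon_k\Phi H_k$, where $(W_k,H_k)$ are independent copies of $(W,H)$ and $\varepsilon_k$ are independent fair signs. The points $h_k=\tau_kH_k$ form a process $\Pi$ as in Lemma 1, with

$$\nu(\cdot)=E\big[\,|H|^q\,\mathbf 1\{H/|H|\in\cdot\}\big].$$

Condition on all $\tau_k,W_k,H_k$. This determines $\mathcal A$, and $\sum\tau_kX_k$ becomes a translate of $\Phi\sum\varepsilon_kh_k$. By **F1**, **F2** and Lemma 1,

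$$I_Y(\Phi e)\le m_q^2\,E[I_{\mu_\Pi}(e)\mid\mathcal A]\le2m_q^2\,E\,I_{\mu_\Pi}(e)\le C_qd^{3/q}|e|^2$$

for all $e$. Thus $\Phi^\top J_\rho\Phi\preceq C_qd^{3/q}\,\mathrm{Id}$. Together with $E|H|^q=1$, this gives (11). ∎

*Proof of Theorem 1. Lower bounds.* Fix an estimate, and let the noise have a density $\rho\in\mathcal D(V)$. For a given $\Phi$, let $e$ attain $B(\rho,\Phi)$, and let $R_\Phi(\theta)$ be the conditional risk. By (3) and the subadditivity of $\ell$,

$$R_\Phi(\theta)+R_\Phi(\theta+e)\ge\ell(e)/2\qquad\text{for all }\theta.$$

So the average of $R_\Phi$ over the ball $|\theta|\le s$, where $s>|e|$, is at least $(1-|e|/s)^dB(\rho,\Phi)/4$. Integrate over $\Phi$ and let $s\to\infty$. Fatou's lemma gives the lower bound in (5), and this implies the lower bound in (6).

*Upper bounds.* Fix a smooth density $\gamma$ supported in $V$, and consider estimates of the following form. Draw $z\sim\gamma$ and compute

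$$x_\perp=(\mathrm{Id}-\Phi\Phi^+)(y+z)=(\mathrm{Id}-\Phi\Phi^+)(v+z).$$

Draw $\zeta\in\Phi^+(2V)$ from a Markov kernel $Q(\cdot\mid\Phi,x_\perp)$, and set $\widehat\theta=\Phi^+(y+z)-\zeta$.

The error is $\Phi^+(v+z)-\zeta$, so the risk $R_Q(v)$ does not depend on $\theta$. The loss is at most $\bar\ell(\Phi)=\max_{x\in2V-2V}\ell(\Phi^+x)$, which is integrable by **A3**. Hence, for every $Q$,

$$|R_Q(v)-R_Q(v')|\le E\bar\ell(\Phi)\,\|\gamma(\cdot-v)-\gamma(\cdot-v')\|_{L^1}.$$

Given $\eta>0$, we can therefore choose $v^1,\dots,v^m\in V$ such that $\sup_vR_Q(v)\le\max_iR_Q(v^i)+\eta$ for all $Q$.

The vectors $(R_Q(v^i))_{i\le m}$ form a convex subset of $\mathbb R^m$. It is disjoint from the open orthant in which all coordinates are below $R(P)-\eta$. By separation, there is a probability vector $(\pi_i)$ with

$$R(P)-\eta\le\sum_i\pi_iR_Q(v^i)\qquad\text{for all }Q. \tag{12}$$

Let $X$ have the density $f=\sum\pi_i\gamma(\cdot-v^i)$, and let $\rho$ be given by Lemma 2. Take for $Q$ the kernel with density proportional to $f(x_\perp+\Phi\zeta)$, and put $\zeta=0$ if this function vanishes identically. It samples from the conditional law of $\Phi^+X$ given $x_\perp$. So the right side of (12) equals $E\,\ell(2H_\Phi)$.

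Since $\ell(se)\le s^q\ell(e)$ for $s\ge1$, the definition of $B$ gives

$$\ell(e)\le B(\rho,\Phi)\big(1+(e^\top\Phi^\top J_\rho\Phi e)^{q/2}\big)\qquad\text{for all }e.$$

Apply (11) conditionally on $\Phi$. We obtain $R(P)-\eta\le C_qd^{3/2}E\,B(\rho,\Phi)$, which proves (5).

For (6), repeat the argument with finite mixtures of pairs $(\Phi,Q)$, $\Phi\in\mathcal U$. Each mixture defines a law $P$ and an estimate, and $\bar\ell$ is bounded on $\mathcal U$. Separation gives (12) for all pairs, with $\inf_PR(P)$ on the left. The density $\rho$ of Lemma 2 does not depend on $\Phi$, so we may now choose the $\Phi$ that minimizes $B(\rho,\Phi)$. ∎

The first consequence is an exact excitation condition.

**Corollary 1.** Fix $d$, and consider a sequence of problems $(P_N,V_N)$ satisfying **A1** and **A2**. Estimates that converge in probability, uniformly in $\theta\in\mathbb R^d$ and $v\in V_N$, exist if and only if

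$$\lambda_{\min}(\Phi^\top J_{\rho_N}\Phi)\to\infty\quad\text{in probability for every sequence }\rho_N\in\mathcal D(V_N).$$

*Proof.* Take the Euclidean norm, $\kappa=1$ and $q=1/2$. Such estimates exist exactly when $R(P_N)\to0$. Here $B=\min(1,\lambda_{\min}^{-1/4})$, so the claim follows from (5). ∎

For a matrix $K\succeq0$, put

$$\lambda(K,V)=\inf_\chi\frac{\int\nabla\chi^\top K\nabla\chi}{\int\chi^2}=\frac14\inf_{\rho\in\mathcal D(V)}\operatorname{tr}(KJ_\rho),$$

where $\chi\ne0$ ranges over Lipschitz functions that vanish outside $V$. For $K\succ0$ this is the principal Dirichlet eigenvalue of $-\operatorname{div}(K\nabla)$ on $V$.

**Corollary 2.** Let **A1** hold, let $d=1$ and $\ell(e)=|e|^q$ with $0<q<1$. Let $\mathcal U\subset\mathbb R^N\setminus\{0\}$ be a compact set of admissible signals. Then

$$\inf_PR(P)^{1/q}\asymp\Big(\max_P\lambda(E_P\,uu^\top,V)\Big)^{-1/2}.$$

*Proof.* By (6), the left side is of order $(\inf_\rho\max_K\operatorname{tr}KJ_\rho)^{-1/2}$. Here $K$ ranges over the compact convex hull of $\{uu^\top:u\in\mathcal U\}$. The trace is linear in $K$ and convex in $\rho$, so the minimax theorem allows us to exchange the two operations. ∎

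*Remark 1.* Theorem 1 fails for $q>1$. Let $d=1$ and $\ell(e)=|e|^q$. Let $V$ be the unit ball of $\ell_1^N$, and let $\mathcal U$ be the standard basis. By (4), $\min_uB(\rho,u)\le(4/N)^q$ for every $\rho$. On the other hand, every law $P$ gives probability at least $1/N$ to some $u$. When this $u$ is applied, both pairs $(\theta,v)=\pm(1,-u)$ produce $y=0$. Hence $R(P)\ge1/N$.

*Remark 2.* The estimate in Theorem 1 comes from a separation argument. We make no claim about the cost of computing it.

## 4. SYMMETRIC PERTURBATIONS AND CONTROL OF EDUCATIONAL PROCESSES

Simultaneous perturbation methods use differences of measurements at the points $x_t\pm\beta_t\Delta_t$. Suppose that the objective is fixed and linear in $\theta$, the centres $x_t$ are chosen in advance, and the $\Delta_t$ are independent and symmetric. Then the differences satisfy (1), and the law of $\Phi$ is invariant under sign changes of its rows. For such signals the bound can be computed.

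**Theorem 2.** **If** **A1–A3** hold, $\ell(e)=|\langle a,e\rangle|^q$ with $0<q<1$, the set $V$ is invariant under sign changes of coordinates, and $P$ is invariant under sign changes of rows, **then**

$$\frac{S}{4\pi}\le R(P)\le C_qd^{3/2}S,\qquad S=\sup_{w\in V,\ w_t>0}E\,\big(a^\top\Gamma_w^{-1}a\big)^{q/2},\qquad\Gamma_w=\sum_t\frac{\varphi_t\varphi_t^\top}{w_t^2}.$$

The matrix $\Gamma_w^{-1}$ is the covariance of weighted least squares for independent centred errors with *known* standard deviations $w_t$. Thus the bias, the dependence and the unknown profile of the noise together cost at most the stated factor, compared with the worst known profile.

*Proof.* For $w\in V$ with positive coordinates, the box $\prod[-w_t,w_t]$ lies in $V$. The density $\prod w_t^{-1}\cos^2(\pi x_t/(2w_t))$ on this box has $J_\rho=\pi^2\operatorname{diag}(w_t^{-2})$. The lower bound follows from (5).

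Conversely, let $\rho\in\mathcal D(V)$ and $w_t=\int|x_t|\rho$. By symmetry and convexity, $w\in V$. Define $l\in\mathbb R^N$ by $l_t=w_t^{-2}\varphi_t^\top\Gamma_w^{-1}a$. Then $\Phi^\top l=a$, and the Cauchy–Schwarz inequality gives

$$B(\rho,\Phi)\le(l^\top J_\rho^{-1}l)^{q/2}.$$

Changing the sign of row $t$ preserves $\Gamma_w$ and changes the sign of $l_t$. By (4), the average of $l^\top J_\rho^{-1}l$ over all sign changes is

$$\sum_t(J_\rho^{-1})_{tt}\,l_t^2\le16\sum_tw_t^2l_t^2=16\,a^\top\Gamma_w^{-1}a .$$

Jensen's inequality gives $E\,B(\rho,\Phi)\le4^qS$, and (5) applies. ∎

In particular, let $d=1$ and $\varphi_t=\pm\beta_t$ with independent fair signs and $\beta_t>0$. Let $V=\{\|v\|_p\le c\}$, where $1\le p\le\infty$. Hölder's inequality and its equality case give

$$R(P)^{1/q}\asymp c\,\Big(\sum_t\beta_t^s\Big)^{-1/s},\qquad\frac1s=\frac12+\frac1p . \tag{13}$$

**Example 1.** We take the course-pricing problem of Granichin et al. [2015], and suppose that the quality functional is quadratic in the price. Its slope $\theta$ at the current price $x_0$ shows how the price should be changed. In round $t$ the course is run at the prices $x_0\pm\beta_t\Delta_t/2$, with independent fair signs $\Delta_t$. The difference of the two assessments is

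$$y_t=\beta_t\Delta_t\theta+v_t,$$

where $v_t$ is the change in the teacher's bias. We estimate $\theta$ from these differences.

If we only know that $|v_t|\le c$, then (13) gives the familiar error $c(\sum\beta_t^2)^{-1/2}$.

Suppose instead that the grading standard has total variation at most $c$, as under bounded grade inflation. Then $\sum|v_t|\le c$, and the minimax error is of order

$$c\,\Big(\sum\beta_t^{2/3}\Big)^{-3/2}.$$

For a constant amplitude it decreases as $N^{-3/2}$. It tends to zero even for $\beta_t=t^{-3/2}$, when the sum of all price perturbations is finite.

Averaging the quasigradients with fixed weights cannot achieve this. An unbiased estimate $\sum k_t\Delta_ty_t$ has $\sum k_t\beta_t=1$. One jump of the grading standard, placed at the largest $|k_t|$, then causes an error of at least $c/\sum\beta_t$.

**Example 2.** Let $|v_t|\le c$, and consider the dither

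$$\varphi_t=\sum_{k=1}^m\varepsilon_k\beta_k\cos\omega_kt .$$

Its fair signs are drawn once, and $\omega_1,\dots,\omega_m,2\pi$ are rationally independent.

Identify the span $L\subset\mathbb R^N$ of the harmonics with $\mathbb R^m$, and let $B_1$ be the unit ball of $\ell_1^m$. By Kronecker's theorem, $cB_1\subset V\cap L\subset2cB_1$ for all large $N$. So the problem is at least as hard as the one in $\mathbb R^m$ with noise set $cB_1$.

Conversely, subtract from $y$ the point of least norm in $V\cap(y+L)=V\cap(v+L)$. The remaining noise does not depend on the signs, and it lies in $2V\cap L\subset4cB_1$. By (13), the minimax error is of order $c(\sum\beta_k^{2/3})^{-3/2}$ for all large $N$. Thus a longer record does not remove the error of such a dither, and the exponent $2/3$ determines its level.

## 5. ALGORITHM FOR REPEATED EXPERIMENTS

Suppose now that the experiment is carried out $n$ times:

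$$y^i=\Phi_i\theta+v^i,\qquad i=1,\dots,n.$$

The $\Phi_i$ are independent with law $P$, and $v^1,\dots,v^n$ are arbitrary nonrandom points of $V$. In this case the eigenvalue gives the exact constant for the mean square error. Put $K_e=E\,\Phi ee^\top\Phi^\top$.

**Theorem 3.** **If** **A1** holds, $P$ is supported on a compact set of matrices of rank $d$, the matrices $\Phi$ and $-\Phi$ have the same law, and $K_e\succ0$ for all $e\ne0$, **then** for every $a\ne0$

$$\lim_{n\to\infty}\ n\,\inf_{\widehat\theta}\sup_{\theta,\,v^1,\dots,v^n}E\langle a,\widehat\theta-\theta\rangle^2=\frac1{4\min_{\langle a,e\rangle=1}\lambda(K_e,V)} .$$

*Proof.* For the lower bound, restrict $\theta$ to the line $\mathbb Re$, where $\langle a,e\rangle=1$. Let the $v^i$ be independent with a density $\rho\in\mathcal D(V)$. By the van Trees inequality (Gill and Levit [1995]), a prior with Fisher information $I_0$ has Bayes risk at least $1/(n\operatorname{tr}(K_eJ_\rho)+I_0)$. Let $I_0\to0$ and optimize over $\rho$ and $e$.

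For the upper bound we use a one-step generalized method of moments. Fix $\eta>0$. For a unit vector $e$, let $\chi_e>0$ be the principal Dirichlet eigenfunction of $-\operatorname{div}(K_e\nabla)$ in the interior of $(1+\eta)V$. Let $\psi_e$ be a smooth compactly supported vector field equal to $-2\nabla\log\chi_e$ near $V$. The eigenvalue equation gives, at every $v\in V$,

$$2\operatorname{tr}(K_eD\psi_e(v))-\psi_e(v)^\top K_e\psi_e(v)=4(1+\eta)^{-2}\lambda(K_e,V). \tag{14}$$

For unit vectors $e_1,\dots,e_k$ and a number $\epsilon>0$, define

$$m(\Phi,v)=\big(\langle\Phi e_j,\psi_{e_j}(v)\rangle\big)_{j\le k},\qquad G(v)=E\,[D_vm(\Phi,v)\,\Phi],\qquad\Omega(v)=E\,mm^\top+\epsilon\,\mathrm{Id}.$$

The left side of (14) at $e=e_j$ equals $2(G(v)e_j)_j-\Omega_{jj}(v)+\epsilon$. The function $e\mapsto\lambda(K_e,V)$ is positive and continuous on the unit sphere, since $\lambda$ is monotone and homogeneous in $K$. By compactness, we can choose $e_1,\dots,e_k$ and $\epsilon$ so that each unit vector $e$ has an index $j$ with

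$$2(G(v)e)_j-\Omega_{jj}(v)\ge4(1+\eta)^{-3}\lambda(K_e,V)\qquad\text{for all }v\in V.$$

Let $(\bar G,\bar\Omega)$ belong to the convex hull of $\{(G(v),\Omega(v)):v\in V\}$, and put $\Gamma=\bar G^\top\bar\Omega^{-1}\bar G$. Then

$$e^\top\Gamma e=\max_x\,(2x^\top\bar Ge-x^\top\bar\Omega x)\ge4(1+\eta)^{-3}\lambda(K_e,V) \tag{15}$$

for unit $e$, and by homogeneity for all $e$. So the gain $L=\Gamma^{-1}\bar G^\top\bar\Omega^{-1}$ is a bounded Lipschitz function on this compact convex hull. It satisfies $L\bar G=\mathrm{Id}$ and $L\bar\Omega L^\top=\Gamma^{-1}$.

**Algorithm:**

1. *Preliminary estimate.* Compute $\widetilde\theta=n^{-1}\sum\Phi_i^+y^i$ and the residuals $r^i=y^i-\Phi_i\widetilde\theta$.
2. *Gain.* Project the residuals onto $V$. Average $G$ and $\Omega$ over the projections, and compute the corresponding gain $\widehat L$.
3. *Correction.* Set $\widehat\theta=\widetilde\theta+\widehat L\,n^{-1}\sum m(\Phi_i,r^i)$.

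Now let $\bar G,\bar\Omega,\Gamma,L$ correspond to averaging over the true $v^i$. Put

$$\zeta=\theta-\widetilde\theta,\qquad M=\frac1n\sum m(\Phi_i,v^i),\qquad W=\frac1n\sum D_vm(\Phi_i,v^i)\Phi_i-\bar G .$$

Each of these is an average of independent, bounded, centred terms. For $\zeta$ and $M$, the centring follows from the symmetry of $P$. So their $L^4$ norms are $O(n^{-1/2})$, uniformly in $\theta$ and the noise.

Since $r^i=v^i+\Phi_i\zeta$, we have $\widehat L=L+O(|\zeta|)$, and Taylor's formula gives

$$\widehat\theta-\theta=-\zeta+\widehat L\big(M+(\bar G+W)\zeta+O(|\zeta|^2)\big)=LM+O\big(|\zeta|(|M|+|W|+|\zeta|)\big).$$

The remainder has $L^2$ norm $O(1/n)$. The covariance of $LM$ is at most $L\bar\Omega L^\top/n=\Gamma^{-1}/n$. Finally,

$$a^\top\Gamma^{-1}a=\Big(\min_{\langle a,e\rangle=1}e^\top\Gamma e\Big)^{-1}.$$

Apply (15) and let $\eta\to0$. ∎

For $y^i=\Delta_i\theta+v^i$ with fair signs $\Delta_i$ and $|v^i|\le c$, the limit is $c^2/\pi^2$. This constant is classical for independent identically distributed bounded noise (Polyak and Tsypkin [1980]). Here it holds for arbitrary bounded sequences. The plain average of $\Delta_iy^i$ has worst-case constant $c^2$.

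## 6. CONCLUSION

We considered linear regression with an open-loop random signal and an arbitrary noise from a convex body, independent of the signal. For moments of order $q<1$, the least favourable Cramér–Rao bound determines the minimax risk up to a factor $C_qd^{3/2}$. This identifies exactly which such randomizations give uniformly consistent estimates of a fixed number of parameters. We have not determined the best dependence on $d$. Signals chosen by feedback, noise that reacts to past inputs, and efficient computation for a general noise set also remain open.
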